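\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathtt{1}}
\newcommand{\two}{\mathtt{2}}
\newcommand{\SE}{\textsc{Set-Encode}}
\newcommand{\WE}{\textsc{Witness-Encode}}
\newcommand{\TE}{\textsc{Type-Encode}}
\newcommand{\HCA}{\textsc{HCA}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\title{The Memory Threshold for Universal Automata Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax redundancy of the $\ell$-memory model of
random automata up to constant factors, for every fixed alphabet size
$m$ and every memory $\ell$. Mohri, Riley, and Suresh introduced the
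model and gave a universality theorem for $n$-state automata when
$2^{m^\ell}=o(\log n/\log\log n)$. We show that for fixed $m\ge2$
universal compression is possible if and only if $m^\ell=o(n)$, and
that one polynomial-time algorithm, which is not told $\ell$, achieves
it. For fixed $m$ and $\ell$, the algorithm lowers the redundancy bound
from $O(n^2\log\log n/\log n)$ bits to the optimal $O(\log n)$. We also
determine the order of the redundancy when transition probabilities
may depend on the number of the destination state. The threshold is
lower in that model, and the same algorithm attains it.
\end{abstract}

\section{Introduction}

Language models, pronunciation dictionaries, and recognition lattices
are commonly stored as finite automata. These automata can be very
large, and the process that produced them is seldom known to the
compressor. One therefore wants a single code that comes close to the
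entropy of every distribution in a broad class.

For sequences, the cost of not knowing the distribution is well
understood. In a smooth parametric family, each parameter costs about
$\frac12\log n$ bits on a sequence of length $n$~\cite{Rissanen84}.
Contexts of length $\ell$ over $m$ symbols cease to be useful roughly
when $m^\ell$ reaches $n$~\cite{Gagie06}.

For automata, Mohri, Riley, and Suresh~\cite{MRS15} proposed the
\emph{$\ell$-memory model}, in which the transitions leaving a state
depend on the paths of length at most $\ell$ that enter it. They call a
code for $n$-state automata universal if its redundancy is $o(n^2)$.
Their main theorem states that a Lempel-Ziv variant, LZA, is universal
when $2^{m^\ell}=o(\log n/\log\log n)$, with redundancy
\begin{equation}\label{eq:old}
O\Bigl(n^2\,2^{m^\ell}\,\frac{\log\log n+m^\ell}{\log n}\Bigr).
\end{equation}
For $m\ge2$ this permits a memory of about $\log_m\log\log n$. How long
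can the memory be, and how small can the redundancy be?

Other theoretical work treats different models. \cite{ChoiS12}
compressed the structure of Erd\H{o}s-R\'enyi graphs, and
\cite{BhattWWW20} gave a universal code for stochastic block models.
\cite{DelgoshaA19,DelgoshaA23} gave universal codes for sparse marked
graphs with a local weak limit. Their idea of first describing the
types of local neighborhoods is close to ours.
\cite{ChakrabortyGSS19,CotumaccioP20} studied succinct representations
of automata in the worst case. We know of no earlier improvement
of~\eqref{eq:old}, and of no earlier converse for growing memory.

We answer both questions. Let $m\ge2$ be fixed and let $K$ be the
number of possible histories of a state, so that $K=2^{\Theta(m^\ell)}$
for $\ell\ge1$. Our results are as follows.
\begin{enumerate}
\item[$(i)$] The minimax redundancy is of order
\[
\begin{cases}
K\log n & \text{if } K\le n,\\
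n\,m^\ell & \text{if } K>n \text{ and } m^\ell\le n,\\
n^2 & \text{if } m^\ell>n.
\end{cases}
\]
Universal compression is therefore possible exactly when
$m^\ell=o(n)$. For $\log n\ll m^\ell\ll n$ we also find the leading
constant. For graphs ($m=1$) the order is $\min(\ell+1,n)\log n$.
\item[$(ii)$] A polynomial-time algorithm, \HCA, is universal whenever
any code is. Its redundancy has the optimal order when $K\le n^2$, and
is always within a factor $O(\log n)$ of optimal.
\item[$(iii)$] If transition probabilities may also depend on the
number of the destination state, universal compression is possible
exactly when $K=o(n)$, and \HCA\ has the optimal order for all $\ell$.
\end{enumerate}
The main difficulty is the converse in $(i)$. The parameters of the
model cannot refer to individual states, and the histories are
themselves functions of the random automaton. We show that suitable
parameters nevertheless force a small fixed sub-automaton to appear,
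which then supplies many other states with nearly arbitrary histories.

Section~\ref{sec:automata} introduces histories, and
Section~\ref{sec:model} defines the model and its redundancy.
Section~\ref{sec:algorithm} presents the algorithm, the lower bounds,
and the main theorem. Section~\ref{sec:comparison} compares the result
with~\cite{MRS15}. The longer proofs are in the appendices.

\section{Finite Automata and Their Histories}
\label{sec:automata}

Let $Q=\{1,\ldots,n\}$, $n\ge2$, be the set of states and
$\Sigma=\{\one,\two,\ldots,m\}$ the alphabet. We identify an automaton
with its set of transitions $A\subseteq Q\times\Sigma\times Q$ and
write $\delta(q,a)=\{q':(q,a,q')\in A\}$. Directed graphs are the case
$m=1$. As in~\cite{MRS15}, only the transitions are modeled and coded.
Logarithms are in base $2$, and $\epsilon$ is the empty string.

The \emph{history} $h_q$ of a state $q$ is the set of strings that
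label paths of length at most $\ell$ ending at $q$. In general, we call
a subset of $\Sigma^{\le\ell}$ a history if it contains $\epsilon$ and
is closed under taking suffixes. An example is the set $t_u$ of
suffixes of a string $u\in\Sigma^{\le\ell}$.

Let $K=K_\ell$ be the number of histories and put
\[
k=\min(K,n).
\]
A history $h$ is specified by the $m$ sets $\{u:ua\in h\}$, each of
which is either empty or an arbitrary history for memory $\ell-1$.
Hence $K_0=1$ and $K_\ell=(K_{\ell-1}+1)^m$, which gives
\[
\log K_\ell=m^\ell\sum_{j<\ell}m^{-j}\log(1+1/K_j).
\]
For $m=1$ we have $K=\ell+1$. For $m\ge2$ and $\ell\ge1$,
\begin{equation}\label{eq:K}
m^\ell\le\log K_\ell\le 2m^\ell,\qquad
\lim_{\ell\to\infty}\frac{\log K_\ell}{m^\ell}
=\kappa_m:=\sum_{j\ge0}m^{-j}\log(1+1/K_j).
\end{equation}
For instance, $\kappa_2\approx1.175$.

Write $h^-$ for the set of strings in $h$ of length less than $\ell$.
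Given an assignment $\bh=(h_q)_{q\in Q}$ of histories to states, a
transition $(q,a,q')$ is \emph{permitted} if $h_q^-a\subseteq h_{q'}$.
We say that it \emph{covers} the strings of $h_q^-a$ at $q'$.

\begin{Lemma}\label{lem:hist}
An automaton $A$ has histories $\bh$ if and only if all its transitions
are permitted and, for every $q'$, every nonempty string of $h_{q'}$ is
covered at $q'$ by a transition of $A$.
\end{Lemma}
\begin{proof}
The two conditions say that
$h_{q'}=\{\epsilon\}\cup\bigcup_{(q,a,q')\in A}h_q^-a$ for all $q'$.
The true histories satisfy these equations. The solution is unique,
since the equations determine the strings of length $j$ from those of
length $j-1$.
\end{proof}

\section{Random automata compression}
\label{sec:model}

\subsection{Probabilistic model}

Given parameters $\theta(h,a,q')\in[0,1]$, the \emph{weight} of an
automaton $A$ with histories $(h_q)$ is
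\[
w(A)=\prod_{(q,a,q')\in A}\theta(h_q,a,q')
\prod_{(q,a,q')\notin A}\bigl(1-\theta(h_q,a,q')\bigr).
\]
If $Z=\sum_Aw(A)$ is positive, then $p(A)=w(A)/Z$ is a distribution.

The $\ell$-memory model of~\cite{MRS15} is meant to give isomorphic
automata the same probability. Accordingly, we let $\cP_\ell$ be the
class of these distributions in which $\theta(h,a,q')=\theta(h,a)$ does
not depend on $q'$. The product formula in~\cite{MRS15} can also be
read as allowing this dependence, and we write $\cP^+_\ell$ for the
resulting larger class. Both classes increase with $\ell$.

We follow~\cite{MRS15} in using all paths of length \emph{at most}
$\ell$. The count $2^{m^\ell}$ used there in place of $K$ corresponds
to keeping only strings of length exactly $\ell$. That convention gives
subclasses of ours, so our upper bounds apply to it too.

\subsection{Redundancy and coding schemes}

Let $l_c(A)$ be the length of the codeword for $A$ under a prefix code
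$c$, and let $H(p)$ be the entropy of $p$. The \emph{minimax
redundancy} of a class $\cP$ is
\[
R(\cP)=\inf_c\,\sup_{p\in\cP}\bigl(\EE_p[l_c(A)]-H(p)\bigr).
\]
A scheme is \emph{universal} if its supremum is $o(n^2)$, where $\ell$
may depend on $n$. Our upper bounds are pointwise: they bound
$l_c(A)-\log(1/p(A))$ for every $A$ with $p(A)>0$.

Unless stated otherwise, $m$ is fixed, $n$ is large enough in terms of
$m$, and implied constants depend only on $m$. We assume $\ell\le n$,
which loses nothing. For $m=1$, a path of length $n$ contains a cycle,
so the classes do not grow beyond $\ell=n$. For $m\ge2$, the redundancy
will already have the largest possible order at $\ell=n$.

\section{Algorithm for automaton compression}
\label{sec:algorithm}

The algorithm first tells the decoder the history of every state, and
then codes the automaton given these histories. We use two methods for
this, one suited to long memories and one to short memories.

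\subsection{Enumerative coding and witnesses}

Let \SE\ be Cover's enumerative code~\cite{Cover73}. It describes a
subset $X$ of a known ordered set $Y$ by its size and its rank among
the subsets of that size. It runs in polynomial time and uses at most
\begin{equation}\label{eq:set}
\log\binom{|Y|}{|X|}+\log(|Y|+1)+2
\end{equation}
bits.

Call a string of a history \emph{maximal} if it is not a proper suffix
of another string of that history. One covering transition for each
maximal string is enough to fix all histories. The remaining
transitions can then be moved freely among the permitted positions.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
Algorithm \WE\\
\textbf{Input:} An automaton $A$, a memory $\ell$, and a mode
(\emph{row} or \emph{column}).
\begin{enumerate}
\item For each state $q'$ and each nonempty maximal string of $h_{q'}$,
select a transition of $A$ that covers it at $q'$. Code the set $A_0$
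of selected transitions with \SE.
\item Divide the permitted transitions $(q,a,q')\notin A_0$ into cells,
according to $(q,a)$ in row mode and to $(h_q,a,q')$ in column mode.
\item For each nonempty cell $C$, code $A\cap C$ as a subset of $C$
with \SE.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{Lemma}[Appendix~\ref{app:witness}]\label{lem:witness}
Let $m^\ell\le n$. Then \WE\ is a prefix code with polynomial-time
encoding and decoding. Its length is at most
\[
\log\frac1{p(A)}+nm^\ell\log\frac{emn}{m^\ell}+
\begin{cases}
O(mn\log n)&\text{in row mode, for all }p\in\cP_\ell,\\
O\bigl(mnk\log(1+n/k)\bigr)&\text{in column mode, for all }p\in\cP^+_\ell,
\end{cases}
\]
where the implied constants are absolute.
\end{Lemma}

\subsection{HCA}

When there are few histories, even a constant number of wasted bits per
state is too many. Our second code sends only aggregate counts and
fits a maximum entropy distribution to them.

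Let $\bh$ be the histories of $A$, and let $\Omega$ be the set of all
automata with histories $\bh$. For $A'\in\Omega$, let $\nu_{h,a}(A')$
be the number of its $a$-transitions that leave states with history
$h$. Here $h$ ranges over the histories present in $\bh$, so the vector
$\nu(A')$ has some dimension $d\le mk$. For $\xi\in\mathbb R^d$, let
$p_\xi$ be the distribution on $\Omega$ proportional to
$2^{\langle\xi,\nu(A')\rangle}$, and let
\[
f(\xi)=\log\frac1{p_\xi(A)}
=\log\sum_{A'\in\Omega}2^{\langle\xi,\nu(A')-\nu(A)\rangle}.
\]
This convex function depends on $A$ only through $\bh$ and $\nu(A)$, so
the decoder can minimize it as well.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
Algorithm \TE\\
\textbf{Input:} An automaton $A$ and a memory $\ell$.
\begin{enumerate}
\item Let $n_h$ be the number of states with history $h$. Write the
rank of $(n_h)$ among the $\binom{n+K-1}{n}$ possible vectors, and the
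rank of $\bh$ among the $n!/\prod_hn_h!$ assignments with these counts.
\item Write each coordinate of $\nu(A)$ in $\lceil\log(n^2+1)\rceil$
bits.
\item From $\bh$ and $\nu(A)$, deterministically compute $\xi$ with
$f(\xi)\le\inf f+4$.
\item Write the arithmetic code of $A$ under $p_\xi$.
\end{enumerate}
\end{minipage}}
\end{center}

Fitting maximum entropy distributions by counting and the ellipsoid
method, as we do in step 3, follows~\cite{SinghV14,StraszakV19}.

\begin{Lemma}[Appendix~\ref{app:type}]\label{lem:type}
\TE\ is a prefix code whose encoder and decoder run in time polynomial
in $n$ and $K$. For all $p\in\cP_\ell$, its length is at most
\[
\log\frac1{p(A)}+\min\{K\log(n+1),\,n\log K\}+O(k\log n).
\]
\end{Lemma}

The final algorithm, history coding of automata (\HCA), does not need
to know the memory.

\begin{center}
\fbox{\begin{minipage}{0.96\textwidth}
Algorithm \HCA\\
\textbf{Input:} An automaton $A$.
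\begin{enumerate}
\item Run \WE\ in both modes for each $\ell\le n$ with $m^\ell\le n$.
\item Run \TE\ for each $\ell\le n$ with $K_\ell\le n^2$.
\item Output the shortest of these codewords and the $mn^2$-bit
indicator vector of $A$, preceded by a header of $O(\log n)$ bits that
identifies the choice.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Proof of optimality}

The next lemma is the key to the converse. It shows that an
$\ell$-memory model can draw the histories of many states independently
from any distribution on a constant fraction of all histories. It can
also give each such history its own out-degree distribution. Closures
are taken in the simplex of distributions on $n$-state automata.

\begin{Lemma}[Appendix~\ref{app:simulation}]\label{lem:simulation}
Let $m\ge2$, $\ell\ge4$, and $b=\sum_{j<\ell}m^j-2$. There is a set
$\cF$ of at least $2^{-5m-3}K$ histories with the following property.
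Let $n=b+N+S$ with integers $N,S\ge1$, let $\pi$ be a distribution on
$\cF$, and let $\phi\colon\cF\to(0,1)$. Then the closure of $\cP_\ell$
contains a distribution under which exactly $N$ states have a history
in $\cF$, and the pairs $(h_q,|\delta(q,\two)|)$ of these states,
listed in increasing order of $q$, are i.i.d.\ with
\[
h_q\sim\pi\quad\text{and, given }h_q,\quad
|\delta(q,\two)|\sim\mathrm{Binomial}(S,\phi(h_q)).
\]
\end{Lemma}

Choosing $\phi$ or $\pi$ at random gives the first part of the next
lemma. The other two parts use simpler constructions.

\begin{Lemma}[Appendix~\ref{app:lower}]\label{lem:lower}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $m\ge2$, $\ell\ge4$, and $m^\ell\le n/3$, then
$R(\cP_\ell)=\Omega(k\log n)$ and
\[
R(\cP_\ell)\ge(n-m^\ell)\log K-O(n\log n).
\]
\item[(b)] If $m=1$ or $\ell\le3$, then $R(\cP_\ell)=\Omega(k\log n)$.
\item[(c)] For all $\ell$,
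$R(\cP^+_\ell)=\Omega\bigl(nk\log(1+n/k)\bigr)$.
\end{enumerate}
\end{Lemma}

These bounds match Lemmas~\ref{lem:witness} and~\ref{lem:type} and give
the main result.

\begin{Theorem}[Appendix~\ref{app:main}]\label{thm:main}
Fix $m\ge1$. As $n\to\infty$, uniformly over $0\le\ell\le n$,
\[
R(\cP_\ell)=\Theta\bigl(k\min\{n,\log(nK)\}\bigr),\qquad
R(\cP^+_\ell)=\Theta\bigl(nk\log(1+n/k)\bigr).
\]
Moreover:
\begin{enumerate}
\item If $m\ge2$, a universal scheme for $\cP_\ell$ exists if and only
if $m^\ell=o(n)$. If $m=1$, one always exists. A universal scheme for
$\cP^+_\ell$ exists if and only if $K=o(n)$.
\item If $m\ge2$, $\log n=o(m^\ell)$, and $m^\ell=o(n)$, then
$R(\cP_\ell)=(\kappa_m+o(1))\,nm^\ell$.
\item \HCA\ encodes and decodes in time polynomial in $n$, and it is
universal for either class whenever a universal scheme exists. Its
pointwise redundancy is $O(R(\cP^+_\ell))$ on $\cP^+_\ell$. On
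$\cP_\ell$ it is $O(R(\cP_\ell))$ if $K\le n^2$ or $m^\ell\ge n$, and
$O\bigl(R(\cP_\ell)\log(2n/m^\ell)\bigr)$ otherwise.
\end{enumerate}
\end{Theorem}

\section{Comparison}
\label{sec:comparison}

Table~\ref{tab:cmp} sets Theorem~\ref{thm:main} beside the guarantees
stated in~\cite{MRS15}. Its third row uses $K\le4^{m^\ell}$. Since the
constants in Lemma~\ref{lem:witness} are absolute, \HCA\ is also
universal for $\cP_\ell$ over growing alphabets, provided that
$m^\ell\log(2m)+m\log n=o(n)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
& LZA~\cite{MRS15} & \HCA\\
\hline
Universal when & $2^{m^\ell}=o(\log n/\log\log n)$ & $m^\ell=o(n)$ (necessary)\\
Redundancy for fixed $\ell$ & $O(n^2\log\log n/\log n)$ & $O(\log n)$ (optimal)\\
Redundancy under the condition for LZA & $o(n^2)$ & $o(\log^3n)$\\
\hline
\end{tabular}
\caption{Guarantees on $\cP_\ell$ for fixed $m\ge2$.}
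\label{tab:cmp}
\end{table}

The analysis in~\cite{MRS15} uses the inequality $Z\ge1$, which does
not hold throughout the model. Take $m=\ell=1$,
$\theta(\{\epsilon\},\one)=1$, and $\theta(\{\epsilon,\one\},\one)=0$.
In an automaton of positive weight, a state without incoming
transitions would have a loop. So every state has an incoming
transition, and then none has an outgoing one. Thus $Z=0$, and nearby
parameters in $(0,1)$ make $Z$ positive but arbitrarily small.

Our upper bounds assume nothing about $Z$. If one does restrict
$\cP_\ell$ to $Z\ge1$, then \HCA\ is universal for \emph{every} memory.
Indeed, $\theta^j(1-\theta)^{n-j}\le\binom nj^{-1}$ gives
$w(A)\le\prod_{q,a}\binom{n}{|\delta(q,a)|}^{-1}$. Hence row mode with
memory $0$ uses at most $\log(1/p(A))+\log(1/Z)+O(n\log n)$ bits. The
models that prevent universality on $\cP_\ell$ must therefore have very
small $Z$.

One computational gap remains. When $K$ is superpolynomial in $n$ and
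$m^\ell=o(n)$, we attain the optimal order on $\cP_\ell$ in time
polynomial in $K$, but our polynomial-time bound is larger by a factor
$\log(2n/m^\ell)$. We do not know whether this factor can be removed.
We have not evaluated \HCA\ experimentally.

\appendix

\section{Proof of Lemma~\ref{lem:witness}}
\label{app:witness}

A transition that covers a string also covers its nonempty suffixes. By
Lemma~\ref{lem:hist}, $A_0$ therefore has the same histories as $A$,
and so does every automaton formed by adding permitted transitions to
$A_0$. In particular, the decoder can compute the cells from $A_0$.
Histories are computed by the recursion in the proof of
Lemma~\ref{lem:hist}. This takes polynomial time because
$|\Sigma^{\le\ell}|\le2n$.

Extending the maximal strings of a history to the left, up to length
$\ell$, gives distinct strings. Hence $|A_0|\le nm^\ell\le M$, where
$M=mn^2$. The bound $\binom Mj\le(eM/j)^j$ increases with $j\le M$. So
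by~\eqref{eq:set}, step 1 uses at most
\[
nm^\ell\log\frac{emn}{m^\ell}+\log(M+1)+2
\]
bits.

Now replace each $A\cap C$ by an arbitrary subset of $C$ of the same
size. The histories do not change. All transitions of a cell have the
same parameter, so the weight does not change either. The automata
obtained in this way are thus equally likely, and
\[
p(A)\prod_C\binom{|C|}{|A\cap C|}\le1.
\]
By~\eqref{eq:set}, step 3 uses at most
$\log(1/p(A))+3\sum_C\log(|C|+1)$ bits. In row mode the sum is at most
$mn\log(n+1)$. In column mode, if $n_h$ states have history $h$, it is
at most
\[
mn\sum_h\log(n_h+1)\le mnk\log(1+n/k).
\]
Here we used the concavity of the logarithm, the fact that at most $k$
histories occur, and the monotonicity of $j\log(1+n/j)$. \qed

\section{Proof of Lemma~\ref{lem:type}}
\label{app:type}

\paragraph{Length.}
Since $p$ is invariant under renumbering of the states, all assignments
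with counts $(n_h)$ are equally likely. The rank of $\bh$ therefore
takes at most $\log(1/p(\Omega))+1$ bits. If all parameters lie in
$(0,1)$, then $p(\cdot\mid\Omega)=p_\xi$ for
$\xi_{h,a}=\log\frac{\theta(h,a)}{1-\theta(h,a)}$. Hence
\[
\inf f\le\log\frac1{p(A\mid\Omega)}.
\]
By continuity, this holds for all parameters with $p(A)>0$. We show
below that step 4 uses $f(\xi)+O(1)$ bits. The rank of $\bh$ and step 4
together thus use at most $\log(1/p(A))+O(1)$ bits. The rest takes
$\log\binom{n+K-1}{n}+O(k\log n)$ bits, and
$\binom{n+K-1}{n}\le\min\{(n+1)^K,K^n\}$.

Steps 1 and 2 take time polynomial in $n$ and $K$ by enumerative
coding~\cite{Cover73}. It remains to implement steps 3 and 4. Put
$M=mn^2$. Since $A\in\Omega$ and $|\Omega|\le2^M$, we have $f\ge0$ and
$f(0)\le M$.

\paragraph{Evaluating $f$.}
By Lemma~\ref{lem:hist}, the sum
$\sum_{A'\in\Omega}2^{\langle\xi,\nu(A')\rangle}$ factors over the
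pairs $(a,q')$. The factor for $(a,q')$ is a sum over the sets of
permitted $a$-transitions into $q'$ that cover all strings of $h_{q'}$
ending in $a$. Compute it by dynamic programming: scan the possible
sources $q$, and remember the union of the sets $h_q^-$ chosen so far.
This union is empty or a history, so it has at most $K+1$ values. The
same method works when some transitions are required to be present or
absent.

We store the logarithms of all partial sums, with a special symbol for
$\log0$. Each step adds a coordinate of $\xi$ or applies
\[
(u,v)\mapsto\log(2^u+2^v)=\max(u,v)+\log(1+2^{-|u-v|}).
\]
Both operations are $1$-Lipschitz in the maximum norm, so rounding
errors only add up. Consequently $f(\xi)$, and the $p_\xi$-probability
of any prefix of the indicator vector of an automaton, can be computed
to absolute error $2^{-j}$ in time polynomial in $n$, $K$, $j$, and the
bit length of $\xi$.

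\paragraph{Minimizing $f$.}
Take $\xi^*$ with $f(\xi^*)\le\inf f+1\le M+1$. Consider the
inequalities
\[
\langle\xi,v\rangle\le\max\{-M,\lceil\langle\xi^*,v\rangle\rceil\},
\qquad v=\nu(A')-\nu(A),\quad A'\in\Omega.
\]
They are satisfied by $\xi^*$. Since
$\langle\xi^*,v\rangle\le f(\xi^*)$, all coefficients and right-hand
sides are integers of absolute value at most $M+1$. Cramer's rule,
applied to the equations of a minimal face of this polyhedron, gives a
solution $\xi'$ with $\|\xi'\|_\infty\le d!\,(M+1)^d$. It satisfies
\[
2^{f(\xi')}\le|\Omega|2^{-M}+2\cdot2^{f(\xi^*)}\le4\cdot2^{f(\xi^*)}.
\]
Thus $f(\xi')\le\inf f+3$, and $\xi'$ lies well inside a known ball
whose radius has polynomially many bits.

We use the following form of the ellipsoid
method~\cite[Theorem~4.3.13]{GLS88}. Suppose that a convex function on
$\mathbb R^d$ is given by an oracle that evaluates it at rational
points to any requested absolute accuracy. Then it can be minimized
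over a ball, to within a given additive error, by a deterministic
algorithm in oracle time polynomial in $d$ and the bit lengths of the
radius and the error. With error $1$, this implements step 3.

\paragraph{Arithmetic coding.}
We have $p_\xi(A)\ge2^{-M-4}$. Order the automata lexicographically and
give them consecutive intervals in $[0,1)$ whose lengths are their
$p_\xi$-probabilities. Each endpoint is a sum of at most $M+1$ prefix
probabilities, so it can be computed to error $2^{-M-20}$. This
accuracy lets the encoder find and name a dyadic interval of length at
least $p_\xi(A)/16$ in the middle half of the interval of $A$. It also
lets the decoder recover $A$ by binary search, because every endpoint
is at distance at least $p_\xi(A)/4$ from the dyadic interval. The code
is prefix-free and has length at most $f(\xi)+4$. \qed

\section{Proof of Lemma~\ref{lem:simulation}}
\label{app:simulation}

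\paragraph{The histories.}
Define three strings of length $\ell-1$ and a set $W$ by
\[
x=\one^{\ell-1},\qquad y=\one\,\two^{\ell-2},\qquad z=\two^{\ell-1},
\qquad W=\Sigma^{\le\ell-1}\setminus\{x,y,z\}.
\]
Since $\ell\ge4$, the strings $x,y,z$ have distinct prefixes of length
$\ell-2$. Hence every string of $W$ is a prefix of a string of $W$ of
length $\ell-1$. We use four kinds of histories, and name each state
after the kind of its history.
\begin{itemize}
\item The \emph{tree} histories are the sets $t_u$ with $u\in W$. We
call $t_\epsilon$ the \emph{root}.
\item The \emph{hub} history is $g=\{\epsilon\}\cup W\two$.
\item The \emph{data} histories contain $\Sigma\cup\{y\}$ and are
disjoint from $X=\{x,z\}\cup\{x,y,z\}\Sigma$. They form the set $\cF$.
\item The \emph{sink} history is $s=\Sigma^{\le\ell}\setminus x\Sigma$.
\end{itemize}
The following properties are immediate from the definitions.
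\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Kind & Members of $\{x,y,z\}$ & Members of $\{x,y,z\}\Sigma$ & Strings of length $1$\\
\hline
tree & none & none & one (none for the root)\\
hub & $y,z$ & none & one\\
data & $y$ & none & all\\
sink & $x,y,z$ & $\{y,z\}\Sigma$ & all\\
\hline
\end{tabular}
\end{center}
The tree and hub histories are called \emph{base} histories. There are
$|W|+1=b$ of them.

To bound $|\cF|$, draw a history uniformly at random. Suppose it
contains a given string $u$ of length $j-1$. By the recursive
description in Section~\ref{sec:automata}, it then omits $au$ with
probability $1/(K_{\ell-j}+1)$. By~\eqref{eq:K}, the probability that
it omits some string of $\Sigma\cup\{y\}$ is at most
\[
\frac m{K_{\ell-1}}+\sum_{i\ge1}\frac1{K_i}
\le m2^{-m^3}+\sum_{i\ge1}2^{-2^i}<\frac12.
\]
From a history containing $\Sigma\cup\{y\}$, delete all strings that
have a suffix in $X$. The result is in $\cF$. At most $5m+2$ strings of
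$\Sigma^{\le\ell}$ have such a suffix, so each result has at most
$2^{5m+2}$ preimages. Thus $|\cF|\ge2^{-5m-3}K$.

\paragraph{The parameters.}
Call a history \emph{legal} if it is a base history, the sink history,
or a data history $h$ with $\pi(h)>0$. Let $\gamma=2n-b-2S>0$. For
$\eta\in(0,1)$ and $\tau>0$, set
\begin{align*}
\theta(t_\epsilon,a)&=1-\eta\,\tau^{n/(m-1)}&&(a\in\Sigma),\\
\theta(t_u,a)&=1-\eta&&(a\in\Sigma,\ u\in W\setminus\{\epsilon\}),\\
\theta(g,a)&=1/2&&(a\in\Sigma),\\
\theta(h,\one)&=1-\tau\,\frac{(\pi(h)\,\eta^{|h|})^{1/(n-S)}}{1-\phi(h)},
\qquad\theta(h,\two)=\phi(h)&&(h\text{ a legal data history}),\\
\theta(s,\two)&=1-\tau^{\gamma/n},\\
\theta(h,\one)&=1&&(h\text{ illegal},\ \one^\ell\notin h).
\end{align*}
All other parameters are $0$. Given $\eta$, the values in the first
five lines lie in $(0,1)$ for small $\tau$. We will let $\tau\to0$ and
then $\eta\to0$.

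\paragraph{Automata of positive weight.}
Let $w(A)>0$. We first show that all histories of $A$ are legal. A
state with an illegal history that omits $\one^\ell$ would have a loop
labeled $\one$, and its history would contain $\one^\ell$ after all. So
every state with an illegal history has $\one^\ell=x\one$ in its
history, and has no outgoing transitions. Such a state needs a
$\one$-transition from a state whose history contains $x$. That
predecessor has a legal history, so it is a sink. This contradicts
$\theta(s,\one)=0$.

Lemma~\ref{lem:hist} and the table now determine the permitted
transitions.
\begin{itemize}
\item No transition may leave a sink, since no legal history meets
$x\Sigma$.
\item A transition from a hub or a data state is permitted exactly when
it enters a sink.
\item An $a$-transition from a state with history $t_u$ to $q'$ is
permitted exactly when $ua\in h_{q'}$.
\end{itemize}
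In particular, states other than sinks are entered only from tree
states.

The covering condition forces certain histories to occur. A state with
history $t_{ua}$ needs a predecessor with history $t_u$. A hub needs a
predecessor with history $t_u$ for each $u\in W$ of length $\ell-1$, so
it forces every tree history to occur. A sink needs a transition from a
hub for each label, to cover $z\Sigma$. A data state has some tree
state as a predecessor.

Let $\beta$ be the number of base states of $A$ and $\sigma$ the number
of sinks. We have shown that $A$ always has a root, and that all base
histories occur if $\sigma\ge1$. In particular,
\begin{equation}\label{eq:force}
(\beta-b)\,\sigma\ge0.
\end{equation}

\paragraph{Standard automata.}
Assign each base history to one state, the sink history to $S$ states,
and legal data histories to the other $N$ states. Include all permitted
transitions from base states, all $\one$-transitions from data states
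to sinks, and an arbitrary set of $\two$-transitions from data states
to sinks. We call the result a \emph{standard} automaton.

Consider a nonempty string $ua$ in an assigned history. If $u\in W$, it
is covered from the state with history $t_u$. Otherwise $u\in\{y,z\}$,
the state is a sink, and the string is covered from the hub. By
Lemma~\ref{lem:hist}, a standard automaton has the assigned histories.
Its weight is therefore positive, and $Z>0$.

\paragraph{The limit $\tau\to0$.}
For $A$ of positive weight, let $E_1$ be the number of absent
transitions whose source is a root. Let $E_2$ be the number of absent
$\one$-transitions whose source is a data state. As $\tau\to0$,
\[
w(A)=(1+o(1))\,\tau^{E(A)}\,v_\eta(A),\qquad
E(A)=\frac n{m-1}E_1+E_2+\gamma\sigma,
\]
where $v_\eta(A)>0$ does not depend on $\tau$. A root can enter a base
state with at most one label and cannot enter itself. Data states can
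enter only sinks. Hence
\begin{equation}\label{eq:E12}
E_1\ge(m-1)\beta+1,\qquad E_2\ge(n-\beta-\sigma)(n-\sigma).
\end{equation}
Substituting these bounds and the value of $\gamma$ gives
\[
E(A)\ge E_0+(\beta-b)\,\sigma+(\sigma-S)^2,\qquad
E_0=\frac n{m-1}+n^2-S^2.
\]
By~\eqref{eq:force}, $E(A)\ge E_0$. Equality holds exactly when
$\sigma=S$, $\beta=b$, and both bounds in~\eqref{eq:E12} are tight.
Standard automata meet these conditions. So $p$ converges to the
distribution proportional to $v_\eta$ on the automata of positive
weight with $E(A)=E_0$.

Each of these automata has every base history exactly once, $S$ sinks,
and $N$ data states. It contains all $\one$-transitions from data
states to sinks. Since its hub is unique, it also contains all
transitions from the hub to the sinks.

\paragraph{The limit $\eta\to0$.}
Let $E(A)=E_0$, write $d_q=|\delta(q,\two)|$, and let $E_3$ be the
number of absent transitions whose source is a tree state. A data state
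$q$ lacks exactly $n-S$ transitions labeled $\one$. Its contribution to
$v_\eta(A)$ is therefore
\[
\frac{\pi(h_q)\,\eta^{|h_q|}}{(1-\phi(h_q))^{n-S}}\;
\phi(h_q)^{d_q}(1-\phi(h_q))^{n-d_q}.
\]
With $q$ ranging over the data states, we obtain, as $\eta\to0$,
\begin{equation}\label{eq:v}
v_\eta(A)=(1+o(1))\,2^{-mn}\,\eta^{E_3+\sum_q|h_q|}
\prod_q\pi(h_q)\,\phi(h_q)^{d_q}(1-\phi(h_q))^{S-d_q}.
\end{equation}
Exactly $|h_q|-1$ transitions from tree states into a data state $q$
are permitted, one for each nonempty string of $h_q$. The total number
permitted from tree states into base states and sinks does not depend
on $A$. Thus the exponent of $\eta$ is a constant plus the number of
permitted transitions from tree states that are absent. It is minimized
exactly by the standard automata.

The limiting distribution is supported on the standard automata and is
proportional to the product in~\eqref{eq:v}. Given the positions of the
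base states and sinks, the data states thus draw their histories
independently from $\pi$. Each then has a $\two$-transition to each
sink independently with probability $\phi(h_q)$. This distribution is a
limit of points in the closure of $\cP_\ell$, so it lies in that
closure. \qed

\section{Proof of Lemma~\ref{lem:lower}}
\label{app:lower}

We use two standard facts. The first bounds redundancy by mutual
information~\cite{Davisson73}. Let $U$ be a random parameter, let $p_U$
lie in the closure of $\cP$, and draw $A$ from $p_U$. Then
\begin{equation}\label{eq:cap}
R(\cP)\ge I(U;A).
\end{equation}
Indeed, the redundancy of a fixed code is continuous in $p$, and its
average over $U$ is at least $H(A)-H(A\mid U)$.

For the second fact, let $I_r$ be the mutual information between a
uniform $U\in(0,1)$ and a $\mathrm{Binomial}(r,U)$ variable. There is
an absolute constant $c>0$ such that
\begin{equation}\label{eq:bin}
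I_r\ge c\log(r+1)\qquad(r\ge1).
\end{equation}
To see this, note that the binomial variable is marginally uniform on
$\{0,\ldots,r\}$. Given $U$, its variance is at most $r/4$, so its
entropy is at most $\frac12\log(2\pi e(r/4+1/12))$~\cite{CoverT06}.
Thus $I_r\ge\frac12\log r-O(1)$. Also, $I_r>0$ for each $r\ge1$.

\paragraph{Part (a).}
Here $b+2\le m^\ell\le n/3$. Apply Lemma~\ref{lem:simulation} with
$N=\lceil n/3\rceil$ and $S=n-b-N\ge n/3$. Let $\pi$ be uniform on a
fixed set of $k'=\min(|\cF|,N)=\Omega(k)$ histories in $\cF$, and draw
the values $\phi(h)$ independently and uniformly from $(0,1)$.

The list $Y=(Y_1,\ldots,Y_N)$ of data histories is independent of
$\phi$. Each of the $k'$ histories occurs in it with probability
$1-(1-1/k')^N\ge1-1/e$. Given $Y$, the first state with each occurring
history $h$ provides a $\mathrm{Binomial}(S,\phi(h))$ observation, and
these parameter-observation pairs are independent.
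By~\eqref{eq:cap} and~\eqref{eq:bin},
\[
R(\cP_\ell)\ge(1-1/e)\,k'I_S=\Omega(k\log n).
\]

For the second bound, take $S=1$, $N=n-b-1$, and $\phi\equiv1/2$. Draw
$G_1,\ldots,G_{N^2}$ independently and uniformly from $\cF$, and let
$\pi$ be their empirical distribution. Then $H(Y\mid\pi)\le2N\log N$.
We may write $Y_i=G_{J_i}$, with independent uniform indices $J_i$. The
expected number of distinct indices is at least
$N-\binom N2/N^2\ge N-1$, so
$H(Y)\ge H(Y\mid J_1,\ldots,J_N)\ge(N-1)\log|\cF|$. Since $Y$ is a
function of $A$,
\[
R(\cP_\ell)\ge(n-b-2)(\log K-5m-3)-2n\log n
\ge(n-m^\ell)\log K-O(n\log n).
\]

\paragraph{Part (b).}
In $\cP_0$ the $n^2$ transitions labeled $\one$ are i.i.d., so
$R(\cP_\ell)\ge R(\cP_0)\ge I_{n^2}=\Omega(\log n)$. This settles
$\ell\le3$, where $K=O(1)$.

Now let $m=1$. By monotonicity we may assume $4\le\ell\le n/5$. Call
$|h_q|-1$ the \emph{level} of $q$, and call level $\ell$ the top. A
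transition from level $i<\ell$ is permitted exactly when it enters a
higher level. Give level $i$ the parameter $\theta_i$, where
$\theta_\ell=0$, $\theta_{\ell-1}=1/2$, and
$\theta_0,\ldots,\theta_{\ell-2}\in[1/2,3/4]$.

For a fixed assignment of levels, the total weight of the automata that
realize it is the probability that independent transitions satisfy
Lemma~\ref{lem:hist}. If more than $n/2$ states lie below the top, at
least $n^2/8$ transitions among them are forbidden. The total weight is
then at most $2^{-n^2/8}$.

On the other hand, put one state on each level below the top and all
other states on the top. This assignment is realized whenever the
$\ell$ low states induce exactly the increasing path and the last of
them enters every top state. Hence $Z\ge4^{-\ell^2}2^{-n}$. There are
at most $n^n$ assignments, so the probability of having fewer than
$n/2$ top states is at most
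\[
n^n\,2^{-n^2/8+2n^2/25+n}=o(1).
\]

Condition on an assignment of positive probability with at least $n/2$
top states. No transition leaves the top, so a state of level $i\ge1$
has a predecessor of level $i-1$. Thus every level occurs. Transitions
from level $i\le\ell-2$ to the top are permitted and do not affect the
covering condition. They are therefore conditionally independent with
probability $\theta_i$. By Hoeffding's inequality, their frequencies
estimate all of $\theta_0,\ldots,\theta_{\ell-2}$ to within $n^{-1/4}$,
except with probability at most $2\ell e^{-\sqrt n}$.

Draw these parameters independently and uniformly from a grid of
spacing $3n^{-1/4}$ in $[1/2,3/4]$ with at least $n^{1/4}/12$ points.
They can be recovered from $A$ with probability $1-o(1)$. Fano's
inequality and~\eqref{eq:cap} give
\[
R(\cP_\ell)\ge(1-o(1))(\ell-1)\log(n^{1/4}/12)-1=\Omega(k\log n).
\]

\paragraph{Part (c).}
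If $\ell=0$, each of the $n$ parameters $\theta(\{\epsilon\},\one,q')$
governs $n$ independent transitions. Hence $R(\cP^+_0)\ge nI_n$, as
required.

Next suppose that $\ell\ge1$ and $|\Sigma^{\le\ell-1}|\le n/3$. Call
$t_u$ a \emph{leaf} if $|u|=\ell-1$. There are $m^{\ell-1}\le K/2$
leaves, so we can choose a set $\cG$ of
$k'=\min(\lceil K/2\rceil,\lfloor n/3\rfloor)$ histories that are not
leaves. Put $r=\lfloor n/(3k')\rfloor\ge1$. Define an assignment
$\bh^*$ using three disjoint groups of states:
\begin{itemize}
\item one \emph{tree state} with history $t_u$ for each
$u\in\Sigma^{\le\ell-1}$;
\item $r$ states with history $h$ for each $h\in\cG$;
\item the remaining states, at least $n/3$ of them, with history
$\Sigma^{\le\ell}$. We call these \emph{receivers}.
\end{itemize}
For $h\in\cG$ and each receiver $q'$, draw $\theta(h,\one,q')$
independently and uniformly from $(0,1)$. Set every other parameter
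$\theta(h,a,q')$ to $1$ if $h^-a\subseteq h^*_{q'}$, and to $0$
otherwise.

Let $A$ have positive weight and histories $\bh$. The zero parameters
imply $h_q\subseteq h^*_q$ for all $q$. By induction on $|u|$, the tree
state assigned $t_u$ has history $t_u$: it is then forced to have an
$a$-transition to the tree state assigned $t_{ua}$, if $|u|<\ell-1$.
The forced transitions from tree states now supply every string of
$h_q^*$ when $q$ is not a receiver. Those from the leaves do so when
$q$ is a receiver. Thus $\bh=\bh^*$.

Conversely, draw the transitions independently with probabilities
$\theta(h^*_q,a,q')$. By Lemma~\ref{lem:hist}, the result always has
histories $\bh^*$. Hence $Z=1$ and $p$ is this product distribution.
There are at least $nk'/3$ random parameters, and each governs at least
$r$ transitions of its own. Since $k'=\Theta(k)$ and
$r+1\ge\max\{2,n/(3k)\}$,
\[
R(\cP^+_\ell)\ge\frac{nk'}3\,I_r=\Omega\bigl(nk\log(1+n/k)\bigr).
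\]

Finally, if $|\Sigma^{\le\ell-1}|>n/3$, take the largest $\ell'<\ell$
with $|\Sigma^{\le\ell'-1}|\le n/3$. Then
$K_{\ell'}\ge|\Sigma^{\le\ell'}|>n/3$, and the previous case gives
$R(\cP^+_\ell)\ge R(\cP^+_{\ell'})=\Omega(n^2)$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{The class $\cP_\ell$.}
Lemma~\ref{lem:type} gives $R(\cP_\ell)=O(k\log(nK))$, and the
indicator vector gives $R(\cP_\ell)\le mn^2$. If $K\le n$, then
$\log(nK)\le n$, and otherwise $k=n$. This proves the upper bound.

For the lower bound, Lemma~\ref{lem:lower}(b) covers $m=1$ and
$\ell\le3$, where $\log(nK)=O(\log n)$. Let $m\ge2$, $\ell\ge4$, and
$m^\ell\le n/3$. If $K\le n$, the first bound of
Lemma~\ref{lem:lower}(a) suffices. If $K>n$, that bound gives
$n\log n=O(R(\cP_\ell))$. The second bound then gives
\[
\tfrac23\,n\log K\le R(\cP_\ell)+O(n\log n)=O(R(\cP_\ell)),
\]
so $R(\cP_\ell)=\Omega(n\log(nK))$. If $m^\ell>n/3$, take the largest
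$\ell'$ with $m^{\ell'}\le n/3$. Then $\log K_{\ell'}\ge n/(3m)$
by~\eqref{eq:K}, and $R(\cP_\ell)\ge R(\cP_{\ell'})=\Omega(n^2)$.

\paragraph{The class $\cP^+_\ell$.}
The lower bound is Lemma~\ref{lem:lower}(c). If $K>n$, the indicator
vector matches it. If $K\le n$, then $m^\ell\le\log(2K)\le n$ and we
use column mode. We have $\log(2n)\le2\log(2K)\log(1+n/K)$ and
$\log^2(2K)=O(K)$. Hence
\[
nm^\ell\log\frac{emn}{m^\ell}=O\bigl(nK\log(1+n/K)\bigr),
\]
and Lemma~\ref{lem:witness} gives the upper bound.

\paragraph{Statements 1 and 2.}
Statement 1 follows from the two formulas, from~\eqref{eq:K}, and from
$K=\ell+1$ for $m=1$. Under the hypotheses of statement 2,
Lemmas~\ref{lem:type} and~\ref{lem:lower}(a) give
\[
(n-m^\ell)\log K-O(n\log n)\le R(\cP_\ell)\le n\log K+O(n\log n).
\]
By~\eqref{eq:K}, both sides equal $(\kappa_m+o(1))\,nm^\ell$.

\paragraph{Statement 3.}
\HCA\ runs $O(n)$ codes, each in time polynomial in $n$. Its header
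costs $O(\log n)=O(R(\cP_\ell))$ bits. Its candidates include the codes
used above for $\cP^+_\ell$, and those used for $\cP_\ell$ when
$K\le n^2$ or $m^\ell\ge n$.

In the remaining case $m\ge2$ and $R(\cP_\ell)=\Theta(nm^\ell)$. Row
mode then has pointwise redundancy $O(nm^\ell\log(2n/m^\ell))$ by
Lemma~\ref{lem:witness}. With $\alpha=m^\ell/n$, this is
$O(n^2\alpha\log(2/\alpha))$, which is $o(n^2)$ when $\alpha\to0$.
Together with statement 1, this shows that \HCA\ is universal whenever
a universal scheme exists. \qed

\end{document}
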